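# Virtuous Smoothing for Matrix Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In global optimization, a concave function $f$ with $f(0)=0$ and infinite slope at $0$, such as $w^p$ with $0<p<1$, can be smoothed by substituting a cubic on an interval $[0,\delta]$. Xu, Lee and Skipper gave conditions under which the result is concave, underestimates $f$, and dominates the shift $f(w+\lambda)-f(\lambda)$ having the same slope at $0$. We ask what remains possible when the argument is an $n\times n$ positive semidefinite matrix and concavity is meant in the Loewner order. For root functions, the cubic fails already at $n=2$. We prove three results. (i) If $f$ is concave on $n\times n$ matrices, then among its modifications on $(0,\delta)$ that keep this property there is a least one. It is rational on $[0,\delta]$, has $2n-2$ continuous derivatives, and uniquely minimizes the slope at $0$. (ii) For root functions and the entropy, this slope has a closed form. For the square root it is $(2n-1)/\sqrt\delta$, so under a fixed bound on the slope, $\delta$ must grow like $n^2$. (iii) On $[0,+\infty)$, with no further hypothesis on $f$, this smoothing dominates the shift of equal slope.

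## 1. Introduction

### 1.1. Motivation

Nonlinear-optimization solvers work best with twice differentiable functions having moderate derivatives, and root functions violate this at $0$. *Virtuous smoothing* [6, 11, 12] repairs such a function while keeping what a global-optimization method needs. The substitute is concave, is a lower bound, and is exact at $0$ and beyond a threshold $\delta$.

The same functions are applied to matrix variables, for instance in quantum information [5, 8] and in low-rank optimization [3]. Their derivatives then blow up at every singular matrix. A continuous function $f$ on an interval $I$ is *$n$-concave* if
$$f(tX+(1-t)Y)\succeq t f(X)+(1-t)f(Y),\qquad 0\le t\le 1,$$
for all $n\times n$ Hermitian $X,Y$ with spectra in $I$. It is *operator concave* if this holds for every $n$. Ordinary concavity suffices for $\operatorname{tr}f(X)$ to be concave. But the constraint $Y\preceq f(X)$ is convex exactly when $f$ is $n$-concave.

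The motivating examples of [12] are
$$w^p,\qquad -w\log w,\qquad w\log(1+1/w),\qquad \log(\sqrt w+\sqrt{1+w}).$$
By the standard rules in [4, Chapter V], all four are operator concave on $[0,+\infty)$, and so are their shifts. A shift, however, is not exact beyond any threshold. Indeed, operator concave functions are analytic, so no smoothing of these examples can be both exact beyond $\delta$ and operator concave. On the other hand, a given model has matrices of a fixed size. This leads to our question.

> Is there a virtuous smoothing that preserves $n$-concavity, and how small can its slope at $0$ be?

### 1.2. Prior work

D'Ambrosio, Fampa, Lee and Vigerske [6] introduced the cubic smoothing for the square root, and Lee and Skipper [11] extended it to other roots. Xu, Lee and Skipper [12] proved that it underestimates $f$ when $f'''$ is decreasing. They also proved that it dominates the shift of equal slope when, in addition, $f$ is increasing and strictly concave with $f'''\ge0$. These results concern scalar arguments.

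Rational approximations that preserve operator concavity were developed by Fawzi, Saunderson and Parrilo [8], Brown, Fawzi and Fawzi [5], and Faust and Fawzi [7], using Gaussian quadrature. They build on the classical bounds that Padé approximants give for Stieltjes functions [2, Chapter 5]. When $f$ is operator concave, our rational piece is an approximant of this known kind. Those works use a single rational function on the whole half-line. Our contribution concerns the function obtained by joining it to $f$: its matrix concavity, its extremality, and its comparison with the shift, all assuming only $n$-concavity.

Our main tool is due to Heinävaara. We write $[x_0,\dots,x_k]f$ for a divided difference, and $\mathcal P_k$ for the real polynomials of degree at most $k$.

**Theorem 1.1** ([9, Theorem 1.4 and Lemma 2.2]). *For a continuous $f$ on an interval $I$, the following are equivalent:*

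- *$f$ is $n$-concave;*
- *$[x_0,\dots,x_{2n}](fq^2)\le0$ for all distinct $x_i\in I$ and all $q\in\mathcal P_{n-1}$;*
- *on the interior of $I$, $f$ is $C^{2n-2}$ and $(fq^2)^{(2n-2)}$ is concave for all $q\in\mathcal P_{n-1}$.*

The statement in [9] is for open intervals, and endpoints follow by continuity. Also by continuity, each interior node may be repeated up to $2n-1$ times. The device of taking $q$ to be the denominator of a rational interpolant appears in the proof of [9, Theorem 7.5]. In §4 we also use Stieltjes' continued fractions [1, Appendix] and Krein's interpretation of them as strings [10].

### 1.3. Definition of $(n,\delta)$-smoothing

Throughout, $n\ge2$, $N:=2n-1$, $I:=[0,U)$ with $0<U\le+\infty$, and $0<\delta<U$.

**Definition 1.2.** A function $f$ on $I$ is *$n$-admissible* if it is continuous and $n$-concave, and $f(0)=0$. An *$(n,\delta)$-replacement* of $f$ is an $n$-admissible $s$ with $s=f$ on $[\delta,U)$. Its *slope* is $s'(0):=\lim_{w\downarrow0}s(w)/w$, which may be $+\infty$.

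Note that $f$ is a replacement of itself.

**Definition 1.3.** Let $f$ be $n$-admissible. Let $\psi$ be a quotient of two members of $\mathcal P_{n-1}$, with no pole at $\delta$, whose derivatives of orders $0,\dots,2n-2$ at $\delta$ equal those of $f(w)/w$. The *$(n,\delta)$-smoothing* of $f$ is
$$
g(w):=\begin{cases} w\,\psi(w), & 0\le w\le\delta;\\ f(w), & \delta<w<U.\end{cases}
$$

There is at most one such $\psi$, because the numerator of a difference of two has degree at most $2n-2$ and a zero of order $2n-1$. Existence is part of Theorem 2.2. For $n=2$, the matching conditions are the same as those for the cubic. For example, the $(2,1)$-smoothing of $\sqrt w$ uses
$$\frac{w(3+w)}{1+3w}\qquad\text{in place of}\qquad \frac{15w-10w^2+3w^3}{8}.$$

In §2, we show that $g$ is the least replacement of $f$. In §3, we calculate the smallest possible slope for root functions and the entropy. In §4, we prove that $g$ dominates the shift. We close with brief remarks in §5.

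## 2. General behavior of $(n,\delta)$-smoothing

For ordinary concavity, the least replacement of $f$ follows the secant on $[0,\delta]$, and it typically has a corner at $\delta$. We show that its analogue for $n\ge2$ is the smooth function $g$.

### 2.1. Concave and lower bounding

For $q\in\mathcal P_{n-1}$, let $H_q\in\mathcal P_N$ be the polynomial that vanishes at $0$ and has the same derivatives of orders $0,\dots,N-1$ at $\delta$ as $fq^2$.

**Lemma 2.1.** *Let $s$ be an $(n,\delta)$-replacement of an $n$-admissible $f$, and let $q\in\mathcal P_{n-1}$. There is a finite measure $\mu\ge0$ on $(0,\delta)$ such that*
$$
s(w)q(w)^2-H_q(w)=\int\Big[\Big(1-\frac w\delta\Big)^N-\Big(1-\frac wu\Big)_+^N\Big]\,d\mu(u),\qquad 0\le w\le\delta. \tag{1}
$$
*In particular, $sq^2\ge H_q$ on $[0,\delta]$.*

*Proof.* Let $D:=sq^2-H_q$. By Theorem 1.1, $D^{(N-1)}$ is concave on $(0,U)$, and $D^{(j)}(\delta)=0$ for $j<N$. So the distributional derivative $\mu_0:=-D^{(N+1)}/N!$ is a nonnegative measure. As $N$ is odd, Taylor's formula from the left at $\delta$ gives a constant $c$ with
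$$D(w)=c(\delta-w)^N-\int_{(0,\delta)}(u-w)_+^N\,d\mu_0(u),\qquad 0<w\le\delta.$$
Let $w\downarrow0$. Because $D(0)=0$, monotone convergence gives $c\delta^N=\int_{(0,\delta)} u^N d\mu_0$. Now take $d\mu:=u^Nd\mu_0$. ∎

**Theorem 2.2.** *Let $f$ be $n$-admissible. Then:*

1. *$\psi$ exists and has no pole in $[0,\delta]$, so $g$ is $C^{2n-2}$ on $I$ and $g'(0)=\psi(0)$ is finite;*
2. *$g$ is $n$-concave;*
3. *every $(n,\delta)$-replacement $s\ne g$ of $f$ satisfies $s>g$ on $(0,\delta)$ and $s'(0)>g'(0)$.*

*In particular, $g\le f$ on $I$.*

*Proof.* *Existence.* The concave function $f^{(N-1)}$ has a finite left derivative at $\delta$. Hence $\varphi(w):=f(w)/w$ has an expansion
$$\varphi(\delta-t)=\varphi(\delta)+\sum_{j=0}^{N-1}c_jt^{j+1}+o(t^N),\qquad t\downarrow0 .$$
Write $q(\delta-t)=\sum_{i=0}^{n-1}e_it^{n-1-i}$. The coefficient of $t^N$ in $\varphi q^2$ is $\sum_{i,j}c_{i+j}e_ie_j$, and the terms of lower order sum to $H_q(w)/w$. By Lemma 2.1 with $s=f$, this coefficient is nonnegative. So $(c_{i+j})_{i,j=0}^{n-1}$ is positive semidefinite.

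We next use the standard construction of a quadrature rule. Define a linear functional by $\ell(y^j):=c_j$. Then $\langle P,R\rangle:=\ell(PR)$ is a semi-inner product on $\mathcal P_{n-1}$. Let $V$ be $\mathcal P_{n-2}$ modulo null vectors. By Cauchy–Schwarz, the symmetric form $\ell(yPR)$ is well defined on $V$, and so it equals $\langle TP,R\rangle$ for a self-adjoint $T$ on $V$. We have $T^j1=y^j$ for $j\le n-2$, and therefore $\langle T^j1,1\rangle=c_j$ for $j\le 2n-3$. Diagonalizing $T$, we get at most $n-1$ distinct reals $y_i$ and weights $\omega_i>0$ with
$$c_j=\sum_i\omega_iy_i^j,\qquad 0\le j\le 2n-3.$$
Thus Definition 1.3 is satisfied by
$$\psi(\delta-t):=\varphi(\delta)+\sum_i\frac{\omega_it}{1-y_it}.$$

*The poles.* In partial fractions,
$$\psi(w)=\alpha-\beta w+\sum_{i:\,y_i\ne0}\frac{b_i}{w-\xi_i},$$
where $\beta\ge0$, $b_i=\omega_i/y_i^2>0$, and the $\xi_i=\delta-1/y_i$ are distinct and different from $\delta$. Let $Q(w):=\prod_i(w-\xi_i)$. The polynomial $w\psi Q^2$ has degree at most $N$, so it equals $H_Q$. By Lemma 2.1, $f\ge w\psi$ on $(0,\delta)$, away from the poles.

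If $\xi_i\in(0,\delta)$, then $w\psi(w)\to+\infty$ as $w\downarrow\xi_i$. If $\xi_i=0$, then $w\psi(w)\to b_i>f(0)$ as $w\downarrow0$. Both contradict the continuity of $f$, which proves part 1.

*Concavity.* On $[0,\delta]$, $g$ differs by an affine function from
$$-\beta w^2-\sum_i\frac{b_i|\xi_i|}{|w-\xi_i|}.$$
This is operator concave on $[0,\delta]$, because squaring and the inversion of positive definite matrices are operator convex. So for each $q\in\mathcal P_{n-1}$, the continuous function $G:=(gq^2)^{(N-1)}$ is concave on $(0,\delta]$ and on $[\delta,U)$.

The function $(f-g)q^2$ is nonnegative on $[0,\delta]$, and its derivatives of order less than $N$ vanish at $\delta$. Because $N$ is odd, its $N$th derivative from the left at $\delta$ is nonpositive. Therefore
$$G'(\delta-)\ge(fq^2)^{(N)}(\delta-)\ge(fq^2)^{(N)}(\delta+)=G'(\delta+).$$
Thus $G$ is concave on $(0,U)$, and Theorem 1.1 gives part 2.

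*Extremality.* With $q=Q$, the left side of (1) is $(s-g)Q^2$. If $s\neq g$, then $\mu\ne0$. The integrand in (1) is positive for $w,u\in(0,\delta)$, so $s>g$ on $(0,\delta)$. Dividing by $w$ and applying Fatou's lemma as $w\downarrow0$, we get
$$Q(0)^2\big(s'(0)-g'(0)\big)\ge N\int\Big(\frac1u-\frac1\delta\Big)d\mu(u)>0. \qquad ∎$$

### 2.2. Increasing, with controlled derivative

As in the scalar case, the slope at $0$ controls $g$ everywhere.

**Corollary 2.3.** *Let $f$ be $n$-admissible and nonnegative on $[0,+\infty)$, and let $X,Y\succeq0$ be $n\times n$. If $X\preceq Y$, then $g(X)\preceq g(Y)$. Moreover, for all such $X,Y\succeq 0$, the spectral norm satisfies $\|g(X)-g(Y)\|\le g'(0)\|X-Y\|$.*

*Proof.* For the first claim, we follow [4, Theorem V.2.5]. By concavity, $g\ge0$. For $0<t<1$, write $tY=tX+(1-t)Z$ with $Z:=t(Y-X)/(1-t)\succeq0$. Then $g(tY)\succeq tg(X)$, and we let $t\uparrow1$.

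For the second claim, let $\epsilon:=\|X-Y\|$, and let $\mathbf 1$ be the identity matrix. Then $g(X)\preceq g(Y+\epsilon\mathbf 1)\preceq g(Y)+\epsilon g'(0)\mathbf 1$, and we may exchange $X$ and $Y$. ∎

### 2.3. Monotonicity in $\delta$

Here we write $g_\delta$ for the $(n,\delta)$-smoothing.

**Corollary 2.4.** *Let $f$ be $n$-admissible. Then $g_\delta(w)$ and $g_\delta'(0)$ are nonincreasing in $\delta$. If $f'(0)=+\infty$, then $g_\delta'(0)$ is strictly decreasing and $\|f-g_\delta\|_\infty$ is strictly increasing.*

*Proof.* For $\delta_1<\delta_2$, the function $g_{\delta_1}$ is an $(n,\delta_2)$-replacement of $f$, so $g_{\delta_1}\ge g_{\delta_2}$. If $f'(0)=+\infty$, then $f\ne g_{\delta_2}$, so $g_{\delta_1}=f>g_{\delta_2}$ on $(\delta_1,\delta_2)$. The strict inequalities of Theorem 2.2 then apply to $s=g_{\delta_1}$. ∎

## 3. The least slope for root functions

Theorem 2.2 turns the classical Padé approximants of powers into sharp bounds for arbitrary $n$-concave functions. Write $(\theta)_k:=\theta(\theta+1)\cdots(\theta+k-1)$ and $d:=n-1$, and let
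$$R_\theta(x):=\sum_{k=0}^{d}\binom dk\frac{x^k}{(\theta)_k\,(2-\theta)_{d-k}},\qquad 0<\theta<2.$$

**Theorem 3.1.** *Let $f(w):=w^p$ with $0<p<1$. Then*
$$g(w)=\delta^{p-1}\,w\,\frac{R_{2-p}(w/\delta)}{R_p(w/\delta)},\qquad 0\le w\le\delta.$$
*Every $(n,\delta)$-replacement $s$ of $f$ satisfies*
$$s'(0)\ \ge\ \frac{(2-p)_{n-1}}{(p)_{n-1}}\;\delta^{p-1}, \tag{2}$$
*with equality exactly when $s=g$.*

*Proof.* By scaling, we may take $\delta=1$. Consider the divided difference of $y\mapsto x^y$ at the $2n$ distinct nodes $0,1,\dots,d$ and $p-1,p,\dots,p-1+d$. By the mean value theorem, it is $O(|\log x|^N)$ as $x\to1$. In Lagrange's formula, the coefficients of $x^k$ and $x^{p-1+k}$ are, respectively,
$$\frac{1}{(1-p)\,k!\,(d-k)!\,(2-p)_k\,(p)_{d-k}}\quad\text{and}\quad\frac{-1}{(1-p)\,k!\,(d-k)!\,(p)_k\,(2-p)_{d-k}}.$$
Hence $R_{2-p}(x)-x^{p-1}R_p(x)=O(|x-1|^N)$. As $R_p(1)>0$, we have $\psi=R_{2-p}/R_p$. Evaluate at $0$ and apply Theorem 2.2. ∎

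**Corollary 3.2.** *The cubic smoothing of $w^p$ is not $2$-concave for any $p\in(0,1)$ and $\delta>0$.*

*Proof.* Its slope is $\frac12(2-p)(3-p)\delta^{p-1}$ (see [11]). Because $p(3-p)<2$, this is less than the bound $\frac{2-p}{p}\delta^{p-1}$ in (2). ∎

**Corollary 3.3.** *Let $K>0$. The function $w^p$ on $[0,+\infty)$ has an $(n,\delta)$-replacement with slope at most $K$ if and only if*
$$\delta\ \ge\ \delta_n:=\left(\frac{(2-p)_{n-1}}{K\,(p)_{n-1}}\right)^{\frac1{1-p}}.$$
*As $n\to\infty$,*
$$\delta_n\sim\left(\frac{\Gamma(p)}{K\,\Gamma(2-p)}\right)^{\frac1{1-p}}n^2 .$$

*Proof.* Rearrange (2), and use $(2-p)_d/(p)_d\sim d^{\,2-2p}\,\Gamma(p)/\Gamma(2-p)$. ∎

So the interval on which we give up exactness must grow quadratically with $n$. The error, in contrast, stays bounded.

**Example 3.4.** For $f(w)=\sqrt w$, the bound (2) is $(2n-1)/\sqrt\delta$, and
$$g(w)=\sqrt w\,\tanh\!\Big(N\operatorname{artanh}\sqrt{w/\delta}\Big),\qquad 0\le w<\delta.$$
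To see this, put $y:=\sqrt{w/\delta}$. The hyperbolic tangent is
$$\frac{(1+y)^N-(1-y)^N}{(1+y)^N+(1-y)^N}=1+O(|1-y|^N),$$
and dividing it by $\sqrt w$ gives a quotient of polynomials of degree $n-1$ in $w$.

Now fix the slope $K$, so that $\delta=(N/K)^2$. Because $N\operatorname{artanh}(x/N)$ decreases to $x$ as $N$ grows, the smoothings decrease with $n$ to the operator concave function
$$\sqrt w\,\tanh(K\sqrt w).$$
Thus, for every $n$,
$$\|f-g\|_\infty\le\frac1K\max_{x\ge0}x(1-\tanh x)<\frac{0.279}{K}.$$
For comparison, the shift with slope $K$ has worst-case error $0.5/K$. Any function bounded above by $Kw$ has worst-case error at least $0.25/K$. ◊

**Example 3.5.** The entropy $-w\log w$ is the limit of $(w^p-w)/(1-p)$ as $p\uparrow1$. If $\psi_p$ denotes the rational function for $w^p$, then the numerator and denominator of $(\psi_p-1)/(1-p)$ converge coefficientwise, and $R_1>0$ on $[0,1]$. So the limit is the $\psi$ for the entropy. The least slope of an $(n,\delta)$-replacement is therefore
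$$\log\frac1\delta+2\Big(1+\frac12+\dots+\frac1{n-1}\Big). \qquad ◊$$

## 4. Comparison with shift smoothing

Let $U=+\infty$. For $\lambda>0$, the shift $h(w):=f(w+\lambda)-f(\lambda)$ is $n$-admissible, and $h\le f$ by subadditivity. Following [6, 11, 12], a fair comparison requires $h'(0)=g'(0)$. If $g\ne f$, then $f'(0)>g'(0)\ge f'(\delta)$, so some $\lambda\in(0,\delta]$ achieves this.

**Theorem 4.1.** *Let $f$ be $n$-admissible on $[0,+\infty)$, and let $g$ be its $(n,\delta)$-smoothing. For every $\lambda>0$,*
$$h(w)\le g(w)+w\,\big(h'(0)-g'(0)\big)_+,\qquad w\ge0. \tag{3}$$
*In particular, if $h'(0)=g'(0)$, then $h(X)\preceq g(X)\preceq f(X)$ for all $X\succeq0$.*

We will express $g(w)/w$ as the minimum energy of a string carrying $n$ point masses, of total mass $g'(0)$. Shifting $f$ moves mass away from the end of the string, which lowers the energy. We first establish this for functions having an integral representation, and then transfer it to $f$ by interpolation.

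### 4.1. Model functions and their strings

A *model at $a$* is a function
$$F(x)=\alpha+\beta x-\int\frac{d\nu(\xi)}{x-\xi},$$
where $\alpha,\beta\in\mathbb R$, and $\nu\ge0$ is a finite measure whose support is an infinite compact subset of $(-\infty,a)$. Such an $F$ is operator concave on $[a,+\infty)$.

Put $b:=a+\delta$, and for $0\le w<\delta$ put $z:=w/(\delta-w)$. Let $\rho$ be the image of the measure
$$\frac{\delta\,d\nu(\xi)}{(a-\xi)(b-\xi)^2}\qquad\text{under}\qquad \xi\mapsto v:=\frac{a-\xi}{b-\xi}\in(0,1).$$
Using $z+v=\frac{\delta(a+w-\xi)}{(\delta-w)(b-\xi)}$, we find that
$$[a,a+w]F=m_0+\int\frac{d\rho(v)}{z+v},\qquad m_0:=[a,b]F. \tag{4}$$

We need the following classical facts (see [1, Appendix] and [2, Chapter 5]). There are positive numbers $l_1,m_1,l_2,m_2,\dots$ such that
$$S_k(z):=\cfrac1{l_1z+\cfrac1{m_1+\cdots+\cfrac1{l_kz+\cfrac1{m_k}}}}=\int\frac{d\rho_k(v)}{z+v},$$
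where $\rho_k$ is the $k$-point Gauss rule for $\rho$, which is exact on $\mathcal P_{2k-1}$. Deleting the last term $1/m_k$ gives, in the same way, the $k$-point Gauss–Radau rule with a node at $0$, which is exact on $\mathcal P_{2k-2}$. Apart from that node, the nodes of both rules lie in the convex hull of the support of $\rho$. Finally, $S_k(z)\to\int d\rho(v)/(z+v)$ for $z>0$.

Let $L_0:=0$, $L_k:=l_1+\dots+l_k$, and $M_k:=m_0+\dots+m_k$. For $k\geq1$,
$$\frac1{L_k}=\min\Big\{\int P^2d\rho:\ P\in\mathcal P_{k-1},\ P(0)=1\Big\}, \tag{5}$$
$$M_k=m_0+\max\Big\{\int(2P-vP^2)\,d\rho:\ P\in\mathcal P_{k-1}\Big\}\ \le\ F'(a). \tag{6}$$
For (5), the shortened fraction has residue $1/L_k$ at $z=0$, so this is the Radau weight at $0$. The minimum is attained by the $P$ that vanishes at the other nodes. For (6), note that $S_k(0)=m_1+\dots+m_k$, and that $2P-vP^2\le1/v$, with equality where $P=1/v$. Integrating against $\rho_k$ gives the equation. Integrating against $\rho$, and using (4) at $w=0$, gives the inequality.

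We record three consequences.

**(A)** The function $m_0+S_k(z)$ is a quotient of polynomials in $w$ of degree at most $k$, and it differs from (4) by $O(|\delta-w|^{2k+1})$. So for $k\ge1$, it is the $\psi$ of the $(k+1,\delta)$-smoothing of $F(a+\cdot)-F(a)$. That smoothing has slope $M_k$.

**(B)** Fix $\delta$. Expanding (4) at $z=\infty$ expresses the $j$th moment of $\rho$ as a fixed linear combination of $F(a),F(b),\dots,F^{(j+1)}(b)$. By (5) and (6), $L_k$ is a fixed rational function of $F(a),F(b),\dots,F^{(2k-1)}(b)$, and $M_k$ is a fixed rational function of $F(a),F(b),\dots,F^{(2k)}(b)$. The denominators are Hankel determinants, which are positive for every model.

**(C)** For $z>0$,
$$m_0+S_k(z)=\min_u\Big\{\frac1z\int_0^\infty u'(x)^2dx+\sum_{j=0}^km_j\,u(L_j)^2\Big\}, \tag{7}$$
where $u$ ranges over continuous piecewise linear functions with $u(0)=1$. Indeed, the minimizer is linear between consecutive $L_j$ and constant beyond $L_k$. We then eliminate $u_j:=u(L_j)$, for $j=k,\dots,1$, using
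$$\min_{u_j}\Big\{\frac{(u_{j-1}-u_j)^2}{l_jz}+Cu_j^2\Big\}=\frac{u_{j-1}^2}{l_jz+1/C}\qquad(C>0).$$
This minimum occurs at $u_j=u_{j-1}/(1+Cl_jz)$, so the minimizer in (7) is positive and nonincreasing.

**Lemma 4.2.** *Fix a model $F$ and $\delta>0$. For $a$ to the right of the support of $\nu$, each $L_k$ is nondecreasing in $a$, and each $M_k$ is nonincreasing in $a$.*

*Proof.* The minimizer in (5) has the form $\prod_{i=1}^{k-1}(1-v/v_i)$, where $v_i=(a-\xi_i)/(b-\xi_i)$ and the $\xi_i$ lie in the convex hull $J$ of the support of $\nu$. Substituting,
$$\frac1{L_k}=\min_{\xi_1,\dots,\xi_{k-1}\in J}\int\prod_{i=1}^{k-1}\left(\frac{\delta(\xi-\xi_i)}{(b-\xi)(a-\xi_i)}\right)^2\frac{\delta\,d\nu(\xi)}{(a-\xi)(b-\xi)^2}.$$
With $b=a+\delta$, the integrand is nonincreasing in $a$. This proves the first claim.

For the second claim, we regard $M_k$ as a function of independent variables $a<b$, with $\delta=b-a$, and show that it is nonincreasing in each. For $M_0=[a,b]F$, this follows from concavity. For $k\ge1$, monotonicity in $b$ follows from (A) and Corollary 2.4.

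Now fix $b$. Put $y:=1/(b-\xi)$, and let $\eta$ be the measure $y^3d\nu$, viewed in the variable $y$. It does not depend on $a$. We have $v=1-\delta y$ and $v\,d\rho=\delta\,d\eta$. If $\pi_j$ are the monic orthogonal polynomials for $\eta$, then (6) becomes
$$M_k=[a,b]F+\delta\sum_{j=0}^{k-1}\left(\int\frac{\pi_j\,d\eta}{1-\delta y}\right)^2\Big/\int\pi_j^2\,d\eta .$$
The zeros $y_1,\dots,y_j$ of $\pi_j$ lie in $(0,1/\delta)$. Subtract from $1/(1-\delta y)$ its interpolating polynomial at these zeros, which is orthogonal to $\pi_j$. We obtain
$$\int\frac{\pi_j\,d\eta}{1-\delta y}=\int\frac{\delta^j\,\pi_j^2\,d\eta}{(1-\delta y)\prod_{i=1}^j(1-\delta y_i)}.$$
This is positive and increasing in $\delta=b-a$. Hence $M_k$ is nonincreasing in $a$. ∎

### 4.2. Interpolation by models

An $n$-concave function need not be analytic. After a small perturbation, however, any $2n+1$ of its values can be matched by a model.

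**Lemma 4.3.** *Let $f(w)=f_0(w)+\epsilon\sqrt w$, where $f_0$ is $n$-admissible on $[0,+\infty)$ and $\epsilon>0$. Suppose that*

- *$0\le a=x_0\le x_1\le\dots\le x_{2n}$;*
- *no node occurs more than $2n-1$ times, and $0$ occurs at most once.*

*Then some model at $a$ interpolates $f$ at these nodes, with derivatives matched at repeated nodes.*

*Proof.* For $P\in\mathcal P_{2n-2}$, let $\Lambda(P):=-[x_0,\dots,x_{2n}](fP)$. Let $\mathcal C\subset\mathcal P_{2n-2}$ be the closed cone of polynomials that are nonnegative on $(-\infty,a]$. We first show that $\Lambda>0$ on $\mathcal C\setminus\{0\}$.

Each $P\in\mathcal C$ is a sum of terms $q^2$ with $q\in\mathcal P_{n-1}$ and terms $(a-x)q^2$ with $q\in\mathcal P_{n-2}$. On terms of the first kind, the contribution of $f_0$ to $\Lambda$ is nonnegative by Theorem 1.1. On terms of the second kind, it is $[x_1,\dots,x_{2n}](f_0q^2)$. For $r>x_{2n}$, Theorem 1.1 gives
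$$0\ge[x_1,\dots,x_{2n},r]\big(f_0q^2(x-r)^2\big)=[x_1,\dots,x_{2n}]\big(f_0q^2(x-r)\big).$$
Dividing by $r$ and letting $r\to+\infty$, we see that this contribution is also nonnegative.

For the square root, we use $\sqrt x=\frac1\pi\int_0^\infty\big(1-\frac t{x+t}\big)t^{-1/2}dt$ and the identity
$$[x_0,\dots,x_{2n}]\frac{P(x)}{x-\xi}=\frac{P(\xi)}{\prod_i(x_i-\xi)}. \tag{8}$$
The contribution of $\epsilon\sqrt w$ to $\Lambda(P)$ is then
$$\frac\epsilon\pi\int_0^\infty\frac{\sqrt t\,P(-t)}{\prod_i(x_i+t)}\,dt,$$
which is positive for $P\in\mathcal C\setminus\{0\}$.

It follows that $\Lambda$ is interior to the dual cone $\mathcal C^*$. It remains so after we subtract a small positive multiple of $P\mapsto\int_{a-2}^{a-1}P$. Now $\mathcal C^*$ is the closure of the convex cone generated by evaluations at points of $(-\infty,a)$, and a convex set in finite dimensions has the same interior as its closure. Therefore $\Lambda(P)=\int P\,d\kappa$ for a finite measure $\kappa\ge0$ with infinite compact support in $(-\infty,a)$.

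Let $d\nu:=\prod_i(x_i-\xi)\,d\kappa$ and $F_0(x):=-\int d\nu(\xi)/(x-\xi)$. By (8),
$$[x_0,\dots,x_{2n}]\big((f-F_0)P\big)=0\qquad\text{for all }P\in\mathcal P_{2n-2}.$$
Taking $P=\prod_{i>k}(x-x_i)$ gives $[x_0,\dots,x_k](f-F_0)=0$ for $2\le k\le2n$. By Newton's formula, the interpolating polynomial of $f-F_0$ is affine. Adding it to $F_0$ gives the required model. ∎

### 4.3. The fair comparison

*Proof of Theorem 4.1.* Because $h\le f=g$ on $\{0\}\cup[\delta,+\infty)$, we may fix $w\in(0,\delta)$. Put $z:=w/(\delta-w)$. Assume first that $f$ has the form in Lemma 4.3.

*Moving the string.* For $a\ge0$ and $k\le n-1$, define $L_k(a)$ and $M_k(a)$ by inserting $f(a)$ and the derivatives of $f$ at $a+\delta$ into the rational functions of (B). Apply Lemma 4.3 with the nodes $a$, $a+\delta$ ($2n-1$ times) and $a+2\delta$. It shows that these numbers belong to a model, so the denominators do not vanish. Thus $L_k$ and $M_k$ are continuous on $[0,+\infty)$.

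The functions $L_1,\dots,L_{n-1}$ and $M_0,\dots,M_{n-2}$ involve derivatives of $f$ of order at most $2n-3$. So they are differentiable at each $a>0$, and their derivatives are determined by $f(a)$, $f'(a)$ and $f^{(i)}(a+\delta)$ for $i\le2n-2$. By Lemma 4.3, one model matches all $2n+1$ of these values. Lemma 4.2 therefore gives the signs of the derivatives, and we conclude that
$$L_k(\lambda)\ge L_k(0)\quad(k\le n-1),\qquad M_k(\lambda)\le M_k(0)\quad(k\le n-2). \tag{9}$$

*Comparing energies.* Write $L_j,M_j,m_j$ for the quantities at $a=0$. By (A), $M_{n-1}=g'(0)$, and $g(w)/w$ is the minimum in (7) with $k=n-1$. Let $u$ be the minimizer and $u_j:=u(L_j)$, so that $1=u_0\ge\dots\ge u_{n-1}>0$.

Choose a model $\tilde F$ at $\lambda$ that interpolates $f$ at $\lambda$ (twice), $\lambda+w$, and $\lambda+\delta$ ($2n-2$ times). We mark its quantities with tildes. By (B), $\tilde L_j=L_j(\lambda)$ for $j\le n-1$, and $\tilde M_j=M_j(\lambda)$ for $j\le n-2$. By (6), $\tilde M_k\le f'(\lambda)=h'(0)$ for every $k$.

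By (9), $u(\tilde L_j)\le u_{\min(j,n-1)}$, with equality for $j=0$. Also $\tilde m_j>0$ for $j\ge1$. So for $k\ge n-1$, summation by parts and (9) give
$$
\begin{aligned}
\sum_{j=0}^k\tilde m_j\,u(\tilde L_j)^2
&\le\sum_{j=0}^{n-2}\tilde M_j\,(u_j^2-u_{j+1}^2)+\tilde M_k\,u_{n-1}^2\\
&\le\sum_{j=0}^{n-2}M_j\,(u_j^2-u_{j+1}^2)+h'(0)\,u_{n-1}^2\\
&=\sum_{j=0}^{n-1}m_ju_j^2+\big(h'(0)-g'(0)\big)u_{n-1}^2 .
\end{aligned}
$$
Using $u$ as a trial function in (7) for $\tilde F$, we obtain
$$\tilde m_0+\tilde S_k(z)\le \frac{g(w)}w+\big(h'(0)-g'(0)\big)_+.$$
As $k\to\infty$, the left side tends to $[\lambda,\lambda+w]\tilde F=h(w)/w$. This proves (3) for such $f$.

*Removing the perturbation.* For a general $f$, let $g_\epsilon$ and $h_\epsilon$ be the smoothing and the shift of $f_\epsilon:=f+\epsilon\sqrt w$. They satisfy (3). As $\epsilon\downarrow0$, we have $h_\epsilon\to h$ and $h_\epsilon'(0)\to h'(0)$. Because $g+\epsilon\sqrt w$ is a replacement of $f_\epsilon$, Theorem 2.2 gives $g_\epsilon\le g+\epsilon\sqrt w$.

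It remains to bound $g_\epsilon'(0)$ from below. Apply Lemma 2.1 to $f_\epsilon$, with $s=g_\epsilon$ and with $q=Q$, the denominator that belongs to $f$. Since $H_Q$ depends linearly on the function being interpolated,
$$g_\epsilon Q^2\ge gQ^2+\epsilon H\quad\text{on }[0,\delta],$$
where $H$ is a polynomial that is independent of $\epsilon$ and vanishes at $0$. As $Q(0)\neq0$, we get $\liminf_{\epsilon\downarrow0} g_\epsilon'(0)\ge g'(0)$. Letting $\epsilon\downarrow0$ now gives (3). ∎

Theorem 4.1 applies to all four functions in §1.1, for every $n$. For root functions, it shows that the growth of $\delta_n$ in Corollary 3.3 does not cause unbounded error.

**Corollary 4.4.** *Let $f(w):=w^p$ with $0<p<1$, and let $g$ be its $(n,\delta_n)$-smoothing, which has slope $K$. Then, for every $n\ge2$,*
$$0\le f-g\le(p/K)^{p/(1-p)}\quad\text{on }[0,+\infty).$$

*Proof.* The shift with slope $K$ has $\lambda=(p/K)^{1/(1-p)}$, and $f-g\le f-h\le\lambda^p$. ∎

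## 5. Conclusions

Virtuous smoothing extends to matrix arguments of every fixed size once the cubic is exchanged for a rational function. The only shape hypothesis is the $n$-concavity that we want to preserve. For a given $\delta$, no other replacement has as small a slope. So for a given bound on the slope, no replacement is exact on a longer half-line.

For the square root, the smoothings with a common slope decrease with $n$ to an operator concave limit (Example 3.4). We do not know whether they decrease with $n$ for every operator concave $f$.

## References

[1] N. I. Akhiezer. *The Classical Moment Problem and Some Related Questions in Analysis.* Oliver & Boyd, 1965.

[2] G. A. Baker, Jr. and P. Graves-Morris. *Padé Approximants*, 2nd edition. Cambridge University Press, 1996.

[3] D. Bertsimas, R. Cory-Wright and J. Pauphilet. A new perspective on low-rank optimization. *Mathematical Programming* 202, 2023.

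[4] R. Bhatia. *Matrix Analysis.* Springer, 1997.

[5] P. Brown, H. Fawzi and O. Fawzi. Device-independent lower bounds on the conditional von Neumann entropy. arXiv:2106.13692.

[6] C. D'Ambrosio, M. Fampa, J. Lee and S. Vigerske. On a nonconvex MINLP formulation of the Euclidean Steiner tree problem in $n$-space. In *Experimental Algorithms (SEA 2015)*, Springer, 2015.

[7] O. Faust and H. Fawzi. Rational approximations of operator monotone and operator convex functions. arXiv:2305.12405.

[8] H. Fawzi, J. Saunderson and P. A. Parrilo. Semidefinite approximations of the matrix logarithm. arXiv:1705.00812.

[9] O. Heinävaara. Characterizing matrix monotonicity of fixed order on general sets. arXiv:1906.06155.

[10] I. S. Kac and M. G. Krein. On the spectral functions of the string. *American Mathematical Society Translations, Series 2*, 103, 1974.

[11] J. Lee and D. Skipper. Virtuous smoothing for global optimization. arXiv:1605.05221.

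[12] L. Xu, J. Lee and D. Skipper. More virtuous smoothing. arXiv:1802.09112.
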